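\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the resilience of controllable random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke and Touri proved Godsil's conjecture that almost all graphs are controllable. We show that this property is much less robust than the standard obstructions suggest. With high probability, $G(n,1/2)$ can be made uncontrollable, and singular, by adding or deleting at most ten edges at each vertex. A second construction, which does not bound the number of changes at a vertex, uses at most $n/2-(1+\log 2-o(1))n/\log n$ changes in total, fewer than it takes to create a pair of twins. We also treat random symmetric matrices with zero diagonal and entries uniform on $\{0,\dots,q-1\}$, for fixed $q$. Ten changes per row suffice, and so do $(1/2+o(1))n$ changes in total, whereas twins cost $(1-1/q+o(1))n$. The proofs rest on the local semicircle law and a second moment estimate for random lattices.
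\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the number of edges that must be changed in order to destroy the controllability of a random graph. Controllability is a basic requirement on a networked linear system. It also serves as a hypothesis in reconstruction problems for graphs \cite{G,X}.

\begin{definition}[Controllable]
For an $n\times n$ matrix $A$ and $b\in\mathbb{R}^n$, the pair $(A,b)$ is \emph{controllable} if $b,Ab,\dots,A^{n-1}b$ span $\mathbb{R}^n$. A graph is \emph{controllable} if $(A,\1)$ is, where $A$ is its adjacency matrix and $\1$ is the all-ones vector.
\end{definition}

Godsil \cite{G} conjectured that almost all graphs are controllable. O'Rourke and Touri \cite{OT} proved that $G(n,1/2)$ is uncontrollable with probability $O_\alpha(n^{-\alpha})$ for every $\alpha>0$. By a union bound, a typical graph then stays controllable after any bounded number of \emph{flips}, where a flip adds or deletes one edge. We ask how far this can be strengthened. Following Sudakov and Vu \cite{SV}, one can limit either the number of flips at each vertex (local resilience) or their total number (global resilience).

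The standard obstructions to controllability are a non-trivial automorphism and regularity, and both are expensive to create. In $G(n,1/2)$, an automorphism requires linearly many flips at some vertex \cite{KSV}. Regularity requires at least of order $\sqrt{n\log n}$ flips at some vertex, since this is the spread of the degrees. In contrast, the local resilience of controllability turns out to be bounded.

\begin{theorem}\label{thm:graphlocal}
With probability $1-o(1)$, the graph $G(n,1/2)$ can be turned into an uncontrollable graph with singular adjacency matrix by a set of flips of which at most ten meet any one vertex.
\end{theorem}

For global resilience, the natural candidate is a pair of \emph{twins}: two vertices with the same adjacencies to all other vertices. By Hoeffding's inequality, the least number of flips that creates twins is $n/2+O(\sqrt{n\log n})$ with probability $1-o(1)$. One can do better.

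\begin{theorem}\label{thm:graphglobal}
Fix $\gamma>0$. With probability $1-o(1)$, the graph $G(n,1/2)$ can be turned into an uncontrollable graph with singular adjacency matrix as follows.
\begin{enumerate}[(i)]
\item If $\gamma<1+\log2$, by at most $n/2-\gamma n/\log n$ flips.
\item If $\gamma<\log 2$, by flipping the pairs of a matching of size at most $n/2-\gamma n/\log n$, and then at most $n^{0.99}$ further pairs.
\end{enumerate}
\end{theorem}

\begin{remark}
In particular, for almost every graph, no nearest uncontrollable graph has twins. Theorems \ref{thm:graphlocal} and \ref{thm:graphglobal} use different sets of flips, and we do not claim that either constant is optimal.
\end{remark}

\subsection{Overview and outline}
The estimates of \cite{OT} were sharpened by Meehan and Nguyen \cite{MN} and extended to directed graphs by Luh and O'Rourke \cite{LO}. These works bound the probability of uncontrollability from above.

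The closest earlier work on resilience concerns the rank of matrices with independent signs. There, equal or opposite rows and columns account for the singularity probability \cite{Ti,HSW}. Vu \cite[Conjecture 7.4]{Vu} conjectured that they also determine the global resilience of non-singularity to first order, so that it equals $(1/2+o(1))n$. Ferber, Luh, and McKinley \cite{FLM} proved the corresponding lower bound for slightly rectangular matrices, by weighing the number of possible sets of flips against a probability of about $n^{-n/2}$. Theorem \ref{thm:family} below goes in the opposite direction, for symmetric matrices: any family of sparse modifications that is exponentially larger than the typical determinant has a member which nearly succeeds. When the entries are uniform on three or more consecutive integers, this beats twins by a constant factor. We know of no earlier upper bounds for the resilience of controllability other than those coming from symmetry and regularity.

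Both theorems follow from results for Wigner matrices. The model is described in Section \ref{sec:model}, the results are stated in Section \ref{sec:results}, and Theorems \ref{thm:graphlocal} and \ref{thm:graphglobal} are deduced in Section \ref{sec:deduce}. Sections \ref{sec:approx} and \ref{sec:tokens} contain the two tools common to both proofs. Section \ref{sec:local} treats local resilience, and Sections \ref{sec:lattice} and \ref{sec:global} treat global resilience.

\subsection{Notation}
We write $\ee_i$ for the standard basis vectors, $J=\1\1^{\mathrm T}$, and $\|\cdot\|$ for the Euclidean or operator norm. On the torus $\T^N=(\mathbb{R}/\Z)^N$, the largest distance of a coordinate from $0$ is denoted by $\|\cdot\|_\T$. For symmetric matrices, $\dist(A,A')$ is the number of positions above the diagonal at which they differ, and $\deg A$ is the largest number of non-zero entries in a row. Indices are also called vertices.

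Logarithms are natural and $n$ is always sufficiently large. \emph{With high probability} means with probability $1-o(1)$. Implied constants may depend on the fixed parameters $q,\delta,\gamma$.

\section{Wigner matrices with integer entries}\label{sec:model}

Fix an integer $q\ge2$. Let $\M_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $\{0,\dots,q-1\}$, and let $A$ be uniform on $\M_n$. For $q=2$ this is the adjacency matrix of $G(n,1/2)$. The off-diagonal entries have mean $\mu:=(q-1)/2$ and variance $s^2:=(q^2-1)/12$. Put $X:=A-\mu J$. We quote two results in the special case that we need.

\begin{theorem}[Local semicircle law; \cite{EYY}, {\cite[Theorem 2.6]{BK}}]\label{thm:locallaw}
Let $W:=(X+\mu I)/(s\sqrt n)$, and fix $\eps>0$. For deterministic $z=E+\mathrm{i}\eta$ with $|E|\le1$ and $n^{-0.9}\le\eta\le1$, with high probability
\[
\max_{i,j}\left|\big((W-z)^{-1}\big)_{ij}-m(z)\delta_{ij}\right|\le n^{\eps}(n\eta)^{-1/2},
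\]
where $m(z)=\mathrm{i}+O(|z|)$ is the Stieltjes transform of the semicircle law.
\end{theorem}

Take $z=(\mu+\mathrm{i}\kappa)/(s\sqrt n)$ and pass to imaginary parts. For each deterministic $\kappa\in[n^{-0.2},n^{0.45}]$, the matrix $G_\kappa:=s\sqrt n\,\kappa\,(X^2+\kappa^2)^{-1}$ satisfies, with high probability,
\begin{equation}\label{eq:G}
(G_\kappa)_{ij}=\delta_{ij}+O\big(n^{-0.14}+\kappa n^{-1/2}\big)\qquad\text{for all }i,j.
\end{equation}

\begin{theorem}[Vershynin {\cite[Theorem 1.2]{Ver}}]\label{thm:ver}
There are $C,c>0$ such that, for all $\eps\ge0$, the probability that $X$ has an eigenvalue of absolute value at most $\eps n^{-1/2}$ is at most $C\eps^{1/9}+2e^{-n^c}$. In particular, $\|X^{-1}\|\le n$ with high probability.
\end{theorem}

The next definition records which entries can be decreased or increased by one.

\begin{definition}[Cell]
A \emph{cell} of $A$ is a set of the form $\{j\notin S: A_{ij}\in\mathcal{R}_i\text{ for all }i\in S\}$, where $|S|\le4$ and each $\mathcal{R}_i$ is $\{1,\dots,q-1\}$ or $\{0,\dots,q-2\}$.
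\end{definition}

There are at most $n^5$ cells. The vertices outside $S$ belong to a given cell independently, each with probability at least $1/16$. So Chernoff's bound gives the following.

\begin{lemma}\label{lem:cells}
If $T\subseteq[n]$ is deterministic and $|T|\ge n^{0.8}$, then with high probability every cell contains at least $|T|/17$ elements of $T$.
\end{lemma}

\section{Main results for Wigner matrices}\label{sec:results}

\begin{definition}[Balanced null vector]
A \emph{balanced null vector} of $A'\in\M_n$ is a non-zero $x\in\Z^n$ with $A'x=0$ and $\1\cdot x=0$.
\end{definition}

Such a vector is orthogonal to every $(A')^k\1$. Hence its existence implies that $A'$ is singular and that $(A',\1)$ is uncontrollable.

\begin{theorem}[Main result: local changes]\label{thm:local}
With high probability, some $A'\in\M_n$ with $\deg(A'-A)\le10$ has a balanced null vector.
\end{theorem}

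Let $\oplus$ denote entrywise addition modulo $q$. For fixed $F\in\M_n$, the matrix $A\oplus F$ is again uniform on $\M_n$.

\begin{theorem}[Main result: large families of changes]\label{thm:family}
Fix $\delta>0$. Let $\F\subseteq\M_n$ be a deterministic family such that $\deg F\le\log n$ for all $F\in\F$ and
\begin{equation}\label{eq:size}
|\F|\ge e^{\delta n}(s^2n/e)^{n/2}.
\end{equation}
Then, with high probability, there are $F\in\F$ and $A'\in\M_n$ such that $\dist(A',A\oplus F)\le n^{0.99}$ and $A'$ has a balanced null vector.
\end{theorem}

\begin{corollary}\label{cor:global}
Fix a real number $\gamma<1+\frac12\log\frac{12}{q+1}$. With high probability, some $A'\in\M_n$ with $\dist(A',A)\le n/2-\gamma n/\log n$ has a balanced null vector.
\end{corollary}

By Hoeffding's inequality, creating twins or a zero row in $A$ takes $(1-1/q)n+O(\sqrt{n\log n})$ changes with high probability. For $q\ge3$, these obstructions therefore give the wrong answer already at first order, both for controllability and for non-singularity.

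\section{Proof of Theorems \ref{thm:graphlocal} and \ref{thm:graphglobal} and of the corollary}\label{sec:deduce}

Theorem \ref{thm:graphlocal} is the case $q=2$ of Theorem \ref{thm:local}. For the other statements, put $k:=\lfloor n/2-\gamma n/\log n\rfloor$.

\begin{proof}[Proof of Corollary \ref{cor:global}]
The number of $F\in\M_n$ with exactly $k$ non-zero entries above the diagonal is
\[
\binom{\binom n2}{k}(q-1)^k=\exp\Big(\frac n2\log\big(e(q-1)n\big)-\gamma n+o(n)\Big).
\]
All but an $o(1)$ fraction of them have $\deg F\le\log n$. Since $(q-1)/s^2=12/(q+1)$, these satisfy \eqref{eq:size} for some $\delta>0$. Apply Theorem \ref{thm:family}. The additional $n^{0.99}$ changes are absorbed by starting from a slightly larger $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphglobal}]
Part (i) is the case $q=2$ of the corollary. For (ii), the number of matchings of size $k$ is
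\[
\frac{n!}{(n-2k)!\,k!\,2^k}=\exp\Big(\frac n2\log\frac ne-\gamma n+o(n)\Big).
\]
As $s^2=1/4$ and $\gamma<\log2$, Theorem \ref{thm:family} applies to this family.
\end{proof}

\section{Approximate null vectors}\label{sec:approx}

We first find an integer vector $v$ for which the coordinates of $Av$ are much smaller than those of $v$, and which takes every moderate value many times. Let $\sigma:=\lceil n^{0.7}\rceil$, let $\phi$ be the standard normal density, and put $\pi_a:=\phi(a/\sigma)/\sigma$.

\begin{lemma}\label{lem:approx}
With high probability, $A$ has the following property. For every collection $\mathcal{U}$ of at most $n^{10}$ subsets of $[n]$, there is $v\in\Z^n$ such that
\begin{enumerate}[(i)]
\item $\1\cdot v=0$, $\|v\|_\infty\le\frac32\sigma\sqrt{\log n}$, and $\|Av\|_\infty\le n^{0.51}$;
\item $|\{i\in U:v_i=a\}|=(1+o(1))|U|\pi_a$, uniformly over $U\in\mathcal{U}$ and $a\in\Z$ with $|U|\pi_a\ge n^{0.01}$.
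\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa:=n^{-0.2}$, and fix $A$ satisfying \eqref{eq:G} at $\kappa$ and $2\kappa$. The matrix
\[
\Sigma:=2G_\kappa-G_{2\kappa}=6s\sqrt n\,\kappa^3(X^2+\kappa^2)^{-1}(X^2+4\kappa^2)^{-1}
\]
is positive definite, has entries $\delta_{ij}+O(n^{-0.14})$, and satisfies $X\Sigma X\preceq3\kappa^2G_{2\kappa}$. Let $g$ be a centered Gaussian vector with covariance $\Sigma$. Set $v'_i:=\lfloor\sigma g_i+\omega_i\rfloor$, where the $\omega_i$ are independent and uniform on $[0,1)$, and let $v:=v'-(\1\cdot v')\ee_1$.

\v{S}id\'ak's inequality \cite{Sid} states that $\Prob(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Prob(|Z_i|\le t_i)$ for any centered Gaussian vector $Z$. The variance of $\1\cdot g$ is $O(n^2)$, so the event
\begin{equation}\label{eq:sidak}
|\1\cdot g|\le1/n,\qquad\|g\|_\infty\le1.45\sqrt{\log n}
\end{equation}
has probability at least $cn^{-2}$. We show that everything else we need holds with probability $1-O(n^{-3})$.

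Given $g$, the vector $r:=v'-\sigma g$ has independent centered coordinates in $[-1,1]$. Each coordinate of $\sigma Xg$ is a Gaussian of variance $O(n)$. Hence $\|Ar\|_\infty$, $|\1\cdot r|$, and $\sigma\|Xg\|_\infty$ are at most $\sqrt n\log n$ with probability $1-O(n^{-3})$. Since $Ag=Xg+\mu(\1\cdot g)\1$, these bounds and \eqref{eq:sidak} give (i).

It suffices to prove (ii) for $v'$, which differs from $v$ in at most one coordinate. Fix $U$ and $a$ with $\lambda:=|U|\pi_a\ge n^{0.01}$, and note that $|a|\le\sigma\sqrt{\log n}$. Let $\chi_i$ be the indicator of $v'_i=a$, and let $k:=2000$.

On any set of at most $2k$ indices, $\Sigma$ is the sum of $(1-n^{-0.13})I$ and a positive semi-definite matrix of norm at most $2n^{-0.13}$. On these indices, write $g=g'+g''$ with independent Gaussian summands having these covariances. Outside an event of probability $O(e^{-cn^{0.01}})$, we have $\|g''\|_\infty\le n^{-0.06}$. Given such a $g''$, the $\chi_i$ are independent with means $(1+O(n^{-0.05}))\pi_a$.

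Now expand the $2k$-th power of $\sum_{i\in U}(\chi_i-\pi_a)$. A term with $m$ distinct indices, $j$ of which occur exactly once, has expectation $O(\pi_a^mn^{-0.05j})$. Moreover $m\le k+j/2$. Therefore
\[
\E\Big(\sum_{i\in U}\chi_i-\lambda\Big)^{2k}=O\Big(\max_{0\le j\le2k}\lambda^{k+j/2}n^{-0.05j}\Big)=O\big(\lambda^{2k}n^{-0.01k}\big).
\]
So a deviation of $n^{-0.001}\lambda$ has probability $O(n^{-16})$. A union bound over at most $n^{11}$ pairs $(U,a)$ finishes the proof.
\end{proof}

\section{From approximate to exact null vectors}\label{sec:tokens}

Fix a matrix $A\in\M_n$ and a vector $x\in\Z^n$. We will change entries of $A$, each at most once, and leave $x$ alone. The \emph{residual} is the product of the current matrix with $x$. The aim is to make it zero.

\begin{definition}[Carriers and links]
A \emph{carrier} is a vector $\alpha$ of the form $\ee_i$ or $\ee_i-\ee_j$ with $i\ne j$. Its \emph{value} is $\alpha\cdot x$. To \emph{link} two carriers $\alpha,\beta$ with disjoint supports is to subtract $\alpha\beta^{\mathrm T}+\beta\alpha^{\mathrm T}$ from the current matrix. This is \emph{allowed} if the entries concerned have not been changed before and remain in $\{0,\dots,q-1\}$.
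\end{definition}

A link changes at most two entries in any row, and it adds $-(\beta\cdot x)\alpha-(\alpha\cdot x)\beta$ to the residual. Given one carrier, or two with disjoint supports, there are cells $U,U'$ of $A$ such that $\ee_j-\ee_{j'}$ can be linked to each given carrier for all distinct $j\in U$ and $j'\in U'$, provided that the entries concerned are unchanged.

We keep the residual as a sum of \emph{tokens}. A token $[a,b]$ is a vector $b\alpha$, where $b\in\Z$ and $\alpha$ is a specified carrier of value $a$. Tokens with $b=0$ are discarded. There are two moves, each of which calls for \emph{new} carriers of the form $\ee_j-\ee_{j'}$.
\begin{itemize}
\item \emph{Splitting.} If $b=b_1+\dots+b_m$ with all $b_t\ne0$, link the carrier of $[a,b]$ to new carriers of values $b_1,\dots,b_m$. This replaces $[a,b]$ by $[b_1,-a],\dots,[b_m,-a]$. The case $m=1$ is called \emph{rotation}.
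\item \emph{Merging.} If the carriers of $[a,b]$ and $[a',b]$ have disjoint supports, link both to one new carrier of value $b$. This replaces the two tokens by $[b,-a-a']$.
\end{itemize}
An \emph{atom} is a token $[a,b]$ in which $|a|$ and $|b|$ are powers of two.

\begin{lemma}[Removing atoms]\label{lem:atoms}
Let $k\ge1$, and suppose the residual is a sum of $m$ atoms with $|a|,|b|\le2^k$. The following procedure makes the residual zero, provided that the new carriers it calls for can be found. It treats the atoms singly or in pairs. For each atom or pair it uses $O(k)$ new carriers, which must have disjoint supports and have values $\pm2^i$ with $0\le i\le k$. Each new carrier takes part in at most four links, and each of the given atoms in at most two.
\end{lemma}

\begin{proof}
Rotation permutes the four tokens $[\pm c,\pm c]$ cyclically. Thus any two of them can be rotated, each at least once, into $[c,c]$ and $[-c,c]$, which merge to $[c,0]$. This removes the pair.

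Consider an atom $[a,b]$ with $|ab|\ge2$. After a rotation if necessary, $|b|\ge|a|$. If $|b|=2|a|$, splitting $b$ in half gives a pair of the kind just treated. If $|b|=|a|$, splitting $b$ in half gives two atoms of the previous type. If $|b|\ge4|a|$, write $b=2c$, and then split, rotate, and merge:
\[
[a,2c]\ \longrightarrow\ [c,-a],\,[c,-a]\ \longrightarrow\ [-a,-c],\,[-a,-c]\ \longrightarrow\ [-c,2a].
\]
The ratio of the larger absolute value to the smaller has dropped by a factor of four. So the atom disappears after $O(k)$ moves.

Finally, the sum of $ab$ over all tokens is $x^{\mathrm T}A'x$, where $A'$ is the current matrix. This is even, since $A'$ is symmetric with zero diagonal. Hence the atoms with $|ab|=1$ are even in number, and we remove them in pairs. Throughout, a carrier is created with at most two links and later receives at most two more.
\end{proof}

New carriers will be found with the following observation.

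\begin{lemma}\label{lem:choice}
Let $V_1,\dots,V_m$ and $V_1',\dots,V_m'$ be two lists, each consisting of disjoint sets of size at least $m_0$. If $|Z|<mm_0/2$, then for some $t$ neither $V_t$ nor $V'_t$ is contained in $Z$.
\end{lemma}

\begin{proof}
Otherwise $Z$ contains at least half of the sets in one of the lists.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}

Let $m:=\lceil\log^2n\rceil$. With high probability, $A$ has the following property.
\begin{itemize}
\item[($*$)] For any $m$ disjoint ordered pairs $(i,i')$ and any $m$ further vertices $j$, at least $m^2/8$ of the $m^2$ triples $(i,i',j)$ satisfy $A_{ij}\ge1$ and $A_{i'j}\le q-2$.
\end{itemize}
Indeed, the triples qualify independently with probability at least $1/4$, and $n^{3m}e^{-m^2/32}=o(1)$. Fix $A$ satisfying ($*$), Lemma \ref{lem:cells} with $T=[n]$, and Lemma \ref{lem:approx}. Let $x=v$ be given by the last lemma, with $\mathcal{U}$ the collection of all cells, including $[n]$. Put $r:=Av$.

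\subsection{Clearing most coordinates}
Divide each level set of $v$ into blocks of size $\lfloor n^{0.18}\rfloor$ and at most one smaller block. There are $O(n^{0.82})$ blocks. For each block $(i_1,\dots,i_\ell)$, choose an integer $f$ uniformly from $[-\sigma,\sigma]$, independently of the other blocks. For $1\le t<\ell$, put
\[
\alpha_t:=\ee_{i_t}-\ee_{i_{t+1}},\qquad f_t:=f+r_{i_1}+\dots+r_{i_t}.
\]
We call $(\alpha_t,f_t)$ a \emph{request} for the value $f_t$. Note that $|f_t|\le\sigma+n^{0.69}=(1+o(1))\sigma$.

To \emph{serve} the request is to link $\alpha_t$ to a carrier $\ee_j$ with $v_j=f_t$; we call $j$ its \emph{helper}. As $\alpha_t$ has value zero, this adds exactly $-f_t\alpha_t$ to the residual. If requests $t-1$ and $t$ are both served, the residual at $i_t$ becomes $r_{i_t}-f_t+f_{t-1}=0$.

The number of requests for a given value is a sum of independent variables in $[0,n^{0.18}]$, with total mean at most $n/(2\sigma)$. By Chernoff's bound, we can fix the numbers $f$ so that every value is requested at most $0.51n/\sigma$ times. On the other hand, $\phi(1)>0.24$, so each requested value is taken by at least $0.24n/\sigma$ coordinates of $v$.

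Serve requests by allowed links for as long as possible, using each helper at most three times. A vertex lies in at most two requests, so at most $2+3\cdot2=8$ entries change in its row.

We claim that fewer than $3m$ requests for any one value remain unserved. Otherwise, $m$ of them have disjoint supports. At most $0.17n/\sigma$ vertices of that value have been used three times, so we can choose $m$ others outside these supports. By ($*$), at least $m^2/8$ of the resulting links keep the entries in range. At most $16m$ of these involve an entry that has already been changed. So another request could be served, a contradiction.

Thus $O(\sigma m)$ requests are unserved. The residual is now supported on a set $Q$ of $O(n^{0.82})$ vertices, and its coordinates are at most $3\sigma$ in absolute value.

\subsection{Clearing the remaining coordinates}
Put $R:=\frac12\sigma\sqrt{\log n}+1$. Let $U,U'$ be cells, let $c$ be an integer with $0<|c|\le R$, and let $|Z|\le n^{0.85}$. We claim that there are $j\in U\setminus Z$ and $j'\in U'\setminus Z$ with
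\begin{equation}\label{eq:supplyA}
v_j-v_{j'}=c,\qquad v_j,v_{j'}\ge2\sigma.
\end{equation}
By symmetry we may take $c>0$. For integers $t\in[2\sigma,3\sigma]$, both $\pi_t$ and $\pi_{t+c}$ are at least $n^{-0.13}/\sigma$. So the sets $\{j\in U:v_j=t+c\}$ and $\{j'\in U':v_{j'}=t\}$ have at least $n^{0.86}/\sigma$ elements, and Lemma \ref{lem:choice} proves the claim.

We take all new carriers from \eqref{eq:supplyA}. The set $Z$ consists of $Q$, the vertices of earlier new carriers, and the $O(1)$ vertices that share a changed entry with the carriers to be linked. The number of moves below is $O(n^{0.82}\log^3n)$, so $|Z|\le n^{0.85}$ throughout.

Write the residual as a sum of tokens $[v_i,b_i]$ with carriers $\ee_i$, $i\in Q$. Rotate each of them to $[b_i,-v_i]$. Then split $-v_i$ into at most three parts of absolute value at most $R$. Every token $[a,b]$ now has $0<|a|,|b|\le R$.

If $|b|$ is not a power of two, split $b$ into its leading binary digit and the rest. If $|b|$ is a power of two and $|a|$ is not, rotate. The product of the numbers of non-zero binary digits of $|a|$ and $|b|$ is additive under these moves. Hence each token becomes $O(\log^2n)$ atoms after $O(\log^2n)$ moves. Lemma \ref{lem:atoms} now makes the residual zero.

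It remains to count the changes in each row. A vertex of $Q$ had at most eight in the first stage, and has two more from the initial rotation. A vertex of a new carrier has $v_j\ge2\sigma$, so it was not a helper and had at most two changes in the first stage. It lies in only one new carrier, which takes part in at most four links, giving eight more. Every other vertex has at most eight changes. Since $v\ne0$ and $\1\cdot v=0$, the theorem follows. \qed

\section{Intersections of random lattices}\label{sec:lattice}

For the rest of the paper, let
\[
h:=\lceil n^{0.004}\rceil,\qquad H:=q^h,\qquad N:=n-2h,
\]
and let $C$ be uniform on $\M_N$. Let $p$ be the product measure on $\Z^N$ in which each coordinate equals $t$ with probability $(H-|t|)_+/H^2$. This is the law of the difference of two independent uniform points of $\{0,\dots,H-1\}^N$.

We show that, under $p$, the lattices generated by two well-separated modifications of $C$ are not strongly correlated.

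\begin{proposition}\label{prop:pairs}
With high probability, the following holds for all $\tau\in\{0,1\}$ and all $F,F'\in\M_N$ with $\deg F,\deg F'\le\log n$ and $\dist(F,F')\ge n^{0.999}$. If $B:=(C\oplus F)+\tau J$ and $B':=(C\oplus F')+\tau J$ are non-singular, then
\[
p(B\Z^N)\le\frac2{|\det B|},\qquad p(B\Z^N\cap B'\Z^N)\le\frac{e^{n^{0.7}}}{|\det B|\,|\det B'|}.
\]
\end{proposition}

Fix a prime $P\in[H^{1/2},2H^{1/2}]$. Let $\ker B:=\{\theta\in\T^N:B\theta=0\}$. If $B$ is a non-singular integer matrix with entries in $[0,q]$, then
\begin{equation}\label{eq:sep}
\theta\in\ker B\ \text{ and }\ \|\theta\|_\T\le1/(qn)\quad\Longrightarrow\quad\theta=0,
\end{equation}
because $B$ maps the smallest lift of $\theta$ to an integer vector with coordinates in $(-1,1)$.

The next lemma is the main step. Its proof uses the comparison with a lazy random walk from \cite{KKS} and dissociated sets as in \cite{TV}. The counting of vectors modulo a prime according to their concentration is in the spirit of \cite{FJLS,CMMM}.

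\begin{lemma}\label{lem:theta}
Fix $\tau\in\{0,1\}$, and let $B:=C+\tau J$. Let $\Delta$ be a deterministic symmetric integer matrix with zero diagonal, entries in $(-q,q)$, $\deg\Delta\le2\log n$, and $\dist(\Delta,0)\ge n^{0.999}$. With probability at least $1-e^{-cn^{1.001}}$, either $B$ is singular or the set
\[
\Theta:=\{\theta\in\ker B:\|\Delta\theta\|_\T\le qn/P\}
\]
has at most $e^{n^{0.61}}$ elements.
\end{lemma}

\begin{proof}
Let $r:=\lceil n^{0.998}\rceil$ and $d:=\lceil n^{0.003}\rceil$. A greedy choice gives an induced matching $a_1b_1,\dots,a_rb_r$ in the graph of non-zero entries of $\Delta$. Relabel so that the $b_i$ are the last $r$ indices. Among the last $r$ columns, row $a_i$ of $\Delta$ is then non-zero only in column $b_i$.

\emph{Step 1: a first moment bound.}
Let $\chi_1,\chi_2,\dots$ be independent, equal to $1$ and to $-1$ with probability $1/12$ each, and zero otherwise. For $w\in\mathbb{F}_P^N$, put $S_k:=\sum_{i\le k}\chi_iw_i$ and
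\[
\rho_k(w):=\Prob(S_k=0)=\frac1P\sum_{t\in\mathbb{F}_P}\prod_{i\le k}\Big(\frac56+\frac16\cos\frac{2\pi tw_i}P\Big).
\]
These numbers are non-increasing in $k$ and lie in $[1/P,1]$. An off-diagonal entry of $B$ is a mixture which, with probability at least $2/3$, is uniform on two consecutive integers. So its characteristic function at $2\pi t$ is bounded by
\[
\tfrac13+\tfrac23|\cos\pi t|\le\tfrac56+\tfrac16\cos2\pi t.
\]
By Fourier inversion, $\sum_{i<k}B_{ik}w_i$ takes any given value with probability at most $\rho_{k-1}(w)$.

Let $K\subset\mathbb{F}_P$ consist of the $M:=4qn+1$ residues of the integers in $[-2qn,2qn]$. Exposing the entries $(B_{ik})_{i<k}$ for $k=N,N-1,\dots,1$ gives
\begin{equation}\label{eq:rows}
\Prob(Bw\in K^N)\le\prod_{k=1}^NM\rho_{k-1}(w).
\end{equation}
We sum \eqref{eq:rows} over all $w$ with $\Delta w\in K^N$ and $\rho_{N-r}(w)\le(5/6)^d$.

Given the first $N-r$ coordinates, each of the last $r$ has at most $M$ possible values. These coordinates therefore contribute a factor of at most $(M^2(5/6)^d)^r$.

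Call $k\le N-r$ a \emph{drop} if $\Prob(S_{k-1}=w_k)<\rho_{k-1}/2$. Since $\rho_k=\frac56\rho_{k-1}+\frac16\Prob(S_{k-1}=w_k)$, a drop has $\rho_k\le\frac{11}{12}\rho_{k-1}$. So there are at most $12\log P$ drops. Given $w_1,\dots,w_{k-1}$, at most $2/\rho_{k-1}$ values of $w_k$ avoid a drop. Once the set of drops is fixed, summing over $w_k$ thus contributes at most $MP$ at a drop and at most $2M$ otherwise. The whole sum is at most
\[
2^N(2M)^NP^{12\log P}\big(M^2(5/6)^d\big)^r\le e^{-cn^{1.001}}.
\]
We may therefore assume that
\begin{equation}\label{eq:structured}
Bw\in K^N\ \text{ and }\ \Delta w\in K^N\quad\Longrightarrow\quad\rho_{N-r}(w)>(5/6)^d.
\end{equation}

\emph{Step 2: elements of $\Theta$ have small order.}
Suppose that $B$ is non-singular. Let $\theta\in\Theta$, and obtain $w$ by rounding each coordinate of $P\theta$ to a nearest integer. Then \eqref{eq:structured} applies to $w$. If some $d$ of the coordinates $w_1,\dots,w_{N-r}$ satisfied no non-trivial relation with coefficients in $\{0,\pm1\}$, we would have $\rho_{N-r}(w)\le(5/6)^d$. Hence all of these coordinates are $\{0,\pm1\}$-combinations of a fixed set of fewer than $d$ of them.

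By Dirichlet's theorem, there is $1\le t\le n^{4d}$ with $\|tw_i/P\|_\T\le dn^{-4}$ for all $i\le N-r$. Since $\log P$ has order $n^{0.004}$, we have $q!\,n^{4d}\le P/n^4$. So $\|t\theta_i\|_\T\le n^{-3}$ for $i\le N-r$. Row $a_i$ of the condition on $\Delta\theta$ then gives $\|\Delta_{a_ib_i}t\theta_{b_i}\|_\T\le n^{-2}$. Thus $\|q!\,t\theta\|_\T\le q!\,n^{-2}$, and $q!\,t\theta=0$ by \eqref{eq:sep}.

\emph{Step 3: counting elements of small order.}
Let $\ell$ be a prime. A symmetric matrix of corank $j$ over $\mathbb{F}_\ell$ has an invertible principal submatrix of order $N-j$. Its complementary $j\times j$ block is then determined by the other entries. An off-diagonal entry of $B$ takes a given residue with probability at most $2/3$, so corank $j$ has probability at most $2^N(2/3)^{\binom j2}$. Outside an event of probability $e^{-cn^{1.2}}$, the corank of $B$ is therefore at most $n^{0.6}$ modulo every prime $\ell\le P$.

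By the Smith normal form, each positive integer $t\le P$ then annihilates at most $t^{n^{0.6}}$ elements of $\ker B$. With Step 2, this gives $|\Theta|\le(q!\,n^{4d})^{1+n^{0.6}}\le e^{n^{0.61}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
There are $e^{O(n\log^2n)}$ choices of $\tau$, $F$, and $\Delta$. So with high probability, Lemma \ref{lem:theta} holds for all of them, with $C\oplus F$ in place of $C$. We use it with $\Delta=B'-B$. By orthogonality of characters,
\[
p(B\Z^N\cap B'\Z^N)=\frac1{|\det B|\,|\det B'|}\sum_{\theta\in\ker B,\ \theta'\in\ker B'}\widehat p(\theta-\theta').
\]
Here $\widehat p$ is a product of one-dimensional factors, each satisfying $0\le\widehat p_1(t)\le\min\{1,(2H\|t\|_\T)^{-2}\}$.

Partition $\T$ into arcs of length $1/P$ centered at the multiples of $1/P$. The suprema of $\widehat p_1$ over these arcs sum to at most $1+4P^2/H^2\le1+16/H$. So the suprema of $\widehat p$ over the $P^N$ product boxes sum to at most $2$.

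Consider the pairs $(\theta,\theta')$ for which $\theta-\theta'$ lies in a given box. Subtracting one such pair from all of them, we may assume that $\|\theta-\theta'\|_\T\le1/P$. Then $\Delta\theta=B'(\theta-\theta')$, so $\theta\in\Theta$. Moreover, $\theta$ determines $\theta'$ by \eqref{eq:sep}. Each box thus accounts for at most $|\Theta|$ pairs, which proves the second bound. The first follows in the same way, because each box contains at most one element of $\ker B$.
\end{proof}

\section{Proof of Theorem \ref{thm:family}}\label{sec:global}

Write
\[
A=\begin{pmatrix}C&Y\\Y^{\mathrm T}&D\end{pmatrix},
\]
where $C$ is $N\times N$. Let $u\in\Z^{2h}$ have the coordinates $\pm q^a$, $0\le a<h$. Then $\1\cdot u=0$, and $-Yu$ has law $p$. For $F\in\F$, let $C_F$ be the upper left block of $A\oplus F$, and let $A_F$ be $A$ with $C$ replaced by $C_F$. Note that $\dist(A_F,A\oplus F)\le2h\log n$.

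We look for a null vector of the form $(x',u)$. The first $N$ equations ask that $-Yu$ lie in $C_F\Z^N$. We will satisfy most of them by the choice of $F$, and repair the others using Section \ref{sec:tokens}.

Only $e^{o(n)}$ members of $\F$ have upper left block within distance $n^{0.999}$ of a given one. Passing to a subfamily and halving $\delta$, we may assume that these blocks are at distance at least $n^{0.999}$ from one another.

\subsection{Good modifications}
Let $T:=\{2,\dots,\lceil n^{0.85}\rceil\}$, and let $Y_T$ consist of the rows of $Y$ indexed by $T$. Let $R$ be the power of two in $[n^{0.09}H,2n^{0.09}H)$.

\begin{definition}[Good]
We call $F\in\F$ \emph{good} if there are $\tau\in\{0,1\}$ and $\zeta_F\in\Z^N$ with the following properties, where $B_F:=C_F+\tau J$.
\begin{enumerate}[(a)]
\item $\|B_F^{-1}\|\le n^4$, and $B_F$ has at most $n^{0.911}$ eigenvalues in $[-n^{0.41},n^{0.41}]$.
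\item $|\det B_F|\le e^{\delta n/2}(s^2n/e)^{n/2}$.
\item $\1\cdot\zeta_F=0$, $\|\zeta_F\|_\infty\le R\log n$, and $\|C_F\zeta_F\|_\infty\le n^{-0.09}H$.
\item For all cells $U,U'$ of $A_F$, all $c=\pm2^a$ with $1\le2^a\le R$, and all sets $Z$ with $|Z|\le n^{0.8}$, there are $j\in(U\cap T)\setminus Z$ and $j'\in(U'\cap T)\setminus Z$ with $(\zeta_F)_j-(\zeta_F)_{j'}=c$.
\end{enumerate}
\end{definition}

These conditions involve only $C$ and $Y_T$. For good $F$, we choose $\tau$ and $\zeta_F$ as functions of $(C,Y_T)$.

\begin{lemma}\label{lem:good}
Each $F\in\F$ is good with probability $1-o(1)$, uniformly in $F$.
\end{lemma}

\begin{proof}
The matrix $A_F$ has the same law as $A$, so we may take $F=0$. Let $X:=C-\mu J$ and $\beta:=\1^{\mathrm T}X^{-1}\1$. By Theorem \ref{thm:ver}, we may assume that $\|X^{-1}\|\le n$. Since
\[
(\mu+1)(1+\mu\beta)-\mu\big(1+(\mu+1)\beta\big)=1,
\]
some $\tau\in\{0,1\}$ has $|1+(\mu+\tau)\beta|\ge1/q$. The Sherman--Morrison formula for $B_F=X+(\mu+\tau)J$ gives $\|B_F^{-1}\|\le n+q^2n^3\le n^4$. With $\kappa=n^{0.41}$, \eqref{eq:G} shows that $X$ has at most $2\kappa^2\tr(X^2+\kappa^2)^{-1}=O(n^{0.91})$ eigenvalues in $[-\kappa,\kappa]$. Interlacing now gives (a).

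By Wigner's theorem and interlacing, the spectral distribution of $B_F/(s\sqrt N)$ converges in probability to the semicircle law $\varrho$. The largest singular value of $B_F$ is at most $qn$, and the squares of the others sum to at most $\tr X^2=O(n^2)$. For fixed $\eps>0$, it follows that with high probability
\[
\frac1N\log\Big|\det\frac{B_F}{s\sqrt N}\Big|\le\int\log\max\{|t|,\eps\}\,d\varrho(t)+o(1).
\]
As $\eps\to0$, the integral tends to $-1/2$. This gives (b).

For (c) and (d), let $\sigma:=\lceil N^{0.7}\rceil$, and let $L$ be the power of two with $R\le L\sigma<2R$. Let $\mathcal{D}$ consist of $0$ and the numbers $\pm2^a$ with $1\le2^a<L$, so that $|\mathcal{D}|=O(h)$. Choose $\xi_i\in\mathcal{D}$ independently and uniformly for $i\in T$. Put $\xi_1:=-\sum_{i\in T}\xi_i$, and let the other coordinates of $\xi\in\Z^N$ be zero.

By Lemma \ref{lem:cells} and the bounds of Hoeffding and Chernoff, we can fix $\xi$ so that $\|\xi\|_\infty$ and $\|C\xi\|_\infty$ are at most $Ln^{0.51}$, and so that each set
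\[
\{j\in U\cap T:\xi_j=c\},\qquad U\text{ a cell},\quad c\in\mathcal{D},
\]
has at least $n^{0.84}$ elements. Apply Lemma \ref{lem:approx} to $C$ and this collection of sets to obtain $v$. Put $\zeta_F:=Lv+\xi$. Then (c) holds, because $2Ln^{0.51}=O(n^{-0.1}H)$.

For (d), let $t$ range over the integers in $[0,\sigma]$. If $|c|<L$, we seek $j,j'$ with $\xi_j=c$, $\xi_{j'}=0$, and $v_j=v_{j'}=t$. If $|c|\ge L$, we seek $j,j'$ with $\xi_j=\xi_{j'}=0$, $v_j=t+c/L$, and $v_{j'}=t$. For each $t$ there are at least $n^{0.83}/\sigma$ candidates for $j$, and as many for $j'$. Lemma \ref{lem:choice} completes the proof.
\end{proof}

By Markov's inequality, with high probability at least half of $\F$ is good. We condition on $(C,Y_T)$ for which this and Proposition \ref{prop:pairs} hold. Let $\mathcal{G}$ be a set of at least $|\F|/4$ good members with the same $\tau$. By (b) and \eqref{eq:size}, $|\det B_F|\le|\mathcal{G}|$ for all $F\in\mathcal{G}$.

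\subsection{Solving most of the equations}
For $F\in\mathcal{G}$, define
\[
\Y_F:=\big\{C_F(\zeta_F+z):z\in\Z^N,\ \1\cdot z=0,\ z_i=0\text{ for }i\in T,\ \|z\|\le2R\big\}.
\]
The matrices $B_F$ and $C_F$ agree on vectors orthogonal to $\1$, so $\Y_F\subseteq B_F\Z^N$.

\begin{lemma}\label{lem:first}
For $F\in\mathcal{G}$, we have $p(\Y_F)\ge e^{-n^{0.92}}/|\det B_F|$.
\end{lemma}

\begin{proof}
Write $B:=B_F$ and $H':=H-\|C_F\zeta_F\|_\infty$. Let $y,y'$ be independent and uniform on $\{0,\dots,H'-1\}^N$. By the formula for $p$ and (c), every $t\in\Z^N$ satisfies
\begin{equation}\label{eq:shift}
p(C_F\zeta_F+t)\ge(H'/H)^{2N}\,\Prob(y-y'=t)\ge e^{-O(n^{0.91})}\,\Prob(y-y'=t).
\end{equation}
Classify the possible values of $y$ by the following data:
\begin{itemize}
\item the coset of $y$ modulo $B\Z^N$;
\item the integer parts of $\1\cdot B^{-1}y$ and of $(B^{-1}y)_i$ for $i\in T$;
\item the integer parts of $(n/H)\,\psi\cdot B^{-1}y$, where $\psi$ runs over an orthonormal eigenbasis for the eigenvalues of $B$ in $[-n^{0.41},n^{0.41}]$.
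\end{itemize}
By (a), the number of classes is at most
\[
|\det B|\,(n^6H)^{|T|+1}n^{6n^{0.911}}\le|\det B|\,e^{n^{0.915}}.
\]
The probability that $y$ and $y'$ lie in the same class is at least the reciprocal of this number. When they do, $z:=B^{-1}(y-y')$ is an integer vector with $\1\cdot z=0$ that vanishes on $T$. Separating the small eigenvalues from the others gives
\[
\|z\|\le\sqrt n\,H/n+\sqrt n\,H/n^{0.41}\le2R.
\]
So $C_F\zeta_F+y-y'\in\Y_F$, and \eqref{eq:shift} proves the lemma.
\end{proof}

Let $\Y$ be the set of points in the support of $p$ that lie in some $\Y_F$. Consider the function $f:=\sum_{F\in\mathcal{G}}|\det B_F|\,\mathbb{I}_{\Y_F}$, where $\mathbb{I}$ denotes an indicator. Lemma \ref{lem:first} and Proposition \ref{prop:pairs} give
\[
\E_pf\ge|\mathcal{G}|e^{-n^{0.92}},\qquad\E_pf^2\le2\sum_{F\in\mathcal{G}}|\det B_F|+|\mathcal{G}|^2e^{n^{0.7}}\le2|\mathcal{G}|^2e^{n^{0.7}}.
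\]
By the Cauchy--Schwarz inequality, $p(\Y)\ge e^{-3n^{0.92}}$.

Under the product measure $p$, the Hamming distance to $\Y$ deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/N}$, by the bounded differences inequality \cite{McD}. This distance vanishes on $\Y$, so its mean is $O(n^{0.96})$. Hence it is $O(n^{0.96})$ with high probability.

Replace the coordinates of $-Yu$ in $T$ by independent copies. The resulting vector has law $p$ and is independent of $(C,Y_T)$. We conclude that, with high probability, there are $F\in\mathcal{G}$ and $x'=\zeta_F+z$, with $z$ as in the definition of $\Y_F$, such that
\begin{equation}\label{eq:top}
\|C_Fx'\|_\infty\le H\quad\text{and}\quad C_Fx'+Yu\text{ has }O(n^{0.96})\text{ non-zero coordinates.}
\end{equation}
Each of these coordinates is at most $2H\le R$ in absolute value. Put $x:=(x',u)$. Then $x\ne0$, $\1\cdot x=0$, $\|x\|_\infty\le2R\log n$, and $x$ agrees with $\zeta_F$ on $T$.

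We also need to bound the last $2h$ coordinates of $A_Fx$. Let $X:=C-\mu J$, and let $Y_j$ denote the columns of $Y$. Conditionally on $C$ alone, the mean of $\|(X^2+1)^{-1/2}(Y_j-\mu\1)\|^2$ is $s^2\tr(X^2+1)^{-1}$. By \eqref{eq:G}, this is $O(\sqrt n)$ with high probability. By Markov's inequality, with high probability all $2h$ of these squared norms are at most $n^{0.51}$. This event does not refer to $F$ or $x'$.

Now $Xx'=C_Fx'-(C_F-C)x'$ and $\|C_F-C\|\le q\log n$. So $\|(X^2+1)^{1/2}x'\|=O(\sqrt n\,R\log^2n)$. As $\1\cdot x'=0$, the Cauchy--Schwarz inequality gives $|Y_j\cdot x'|=O(n^{0.755}R\log^2n)$. Since $\|Du\|_\infty\le2H$, we obtain
\begin{equation}\label{eq:bottom}
\|Y^{\mathrm T}x'+Du\|_\infty\le n^{0.76}R.
\end{equation}

\subsection{Repairing the remaining equations}
We apply Section \ref{sec:tokens} to $A_F$ and $x$. Write $A_Fx$ as a sum of tokens $[x_i,b_i]$ with carriers $\ee_i$. Any integer $b$ is a sum of $O(|b|/R+h)$ terms $\pm2^a$ with $1\le2^a\le R$. Split each $b_i$ in this way. Then split each resulting token $[\pm2^a,-x_i]$ into $O(h)$ atoms in the same way.

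By \eqref{eq:top} and \eqref{eq:bottom}, there are $O(n^{0.96}h^2)$ atoms, and Lemma \ref{lem:atoms} removes each with $O(h)$ new carriers. The total number of new carriers, and of changed entries, is $O(n^{0.96}h^3)\le n^{0.98}$.

It remains to check that the new carriers exist. We take them from (d), and never use a vertex in more than $\lceil n^{0.7}\rceil$ of them. This rule excludes $O(n^{0.28})$ vertices. Each new carrier takes part in $O(h)$ links, and each original carrier $\ee_i$ in $O(n^{0.76})$ links. So every row has $O(n^{0.76})$ changed entries at all times.

At each step, let $Z$ consist of the vertices excluded by the rule, those sharing a changed entry with the carriers to be linked, and the $O(h)$ vertices that Lemma \ref{lem:atoms} requires us to avoid. Then $|Z|\le n^{0.8}$, so (d) supplies a new carrier whose links are allowed.

The final matrix $A'\in\M_n$ satisfies $A'x=0$ and $\dist(A',A\oplus F)\le n^{0.98}+2h\log n\le n^{0.99}$. This proves the theorem. \qed

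\section{Conclusion}

Almost every graph is controllable, yet almost every graph can be made uncontrollable by at most ten flips per vertex. It can also be made uncontrollable by fewer flips in total than any pair of twins requires. For uniform weights with three or more consecutive values, the saving over twins is a constant factor.

Two questions remain. First, \cite{OT} and Theorem \ref{thm:graphlocal} show that the least number of flips per vertex typically lies between one and ten. Theorem \ref{thm:graphglobal}(ii) suggests that it is one, that is, that a matching alone suffices. Second, we have proved no matching lower bound on the total number of flips. Heuristically, a modification that creates no local dependency should be singular with probability about the reciprocal of the typical determinant. If so, the threshold \eqref{eq:size} is sharp for such modifications, and $1+\log2$ is the correct constant in Theorem \ref{thm:graphglobal}(i).

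\end{document}
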